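# A RENEWAL THEOREM FOR OPTIMAL THRESHOLD PROBABILITIES IN SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimality equation for a threshold probability is a nonlinear Markov renewal equation. We determine its asymptotic behaviour in finite models with arbitrary chain structure and arbitrary ties between actions. Under a Cramér condition and the classical nonlattice condition, the optimal probability that the total reward exceeds $w$ is asymptotic to $c\,w^de^{-\theta w}$ with $0<c<\infty$. This holds for maximization and minimization, for rewards of both signs, and for ruin probabilities. One fixed rule, used while the remaining threshold is large, is nearly optimal in relative error for all thresholds at once. We also prove that the optimal expected reward over a time horizon $t$ is $gt+b+o(1)$. Both limit theorems extend to turn-based games with nonsingular distributions. For games, we show that the nonlattice condition is not enough for the first theorem.

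**AMS Subject Classification:** 90C40, 60K15, 91A15

**Key Words:** semi-Markov decision process, threshold probability, renewal theorem, Cramér–Lundberg approximation, turnpike policy

## 1. Introduction

White [20] and Wu and Lin [21] study threshold probabilities for discounted Markov decision processes. Ohtsubo [13, 14] treats undiscounted processes with a target set, in both directions of optimization. Huang and Guo [7] and Sakaguchi and Ohtsubo [15] pass to semi-Markov models. In [15] the optimal value $F^*(i,w)=\inf_\pi P_i^\pi(V\le w)$, where $V$ is the total reward, is characterized by an optimality equation and approximated by value and policy iteration. These results do not tell us how fast $1-F^*(i,w)$ decreases, or what to do when $w$ is large.

Without control, the rate of decrease is given by renewal theory; see Feller [4], and Crump [2] for reducible systems. With control, the action depends on the remaining threshold, so returns to a state are no longer renewals. Exact asymptotics are known for particular controlled insurance models without a modulating state (Hipp and Schmidli [5], Schmidli [16], and recently [23]). Berger et al. [1] study optimal play at large fortunes in an integer-valued gambling model. Sladký [18] and Zijm [22] obtain polynomial-exponential asymptotics for dynamic programming recursions with nonnegative matrices. In our setting, their case is the one in which every reward equals one and the recursion is finite-dimensional.

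A companion question concerns the optimal expected reward over a long time horizon. It goes back to Jewell [8] and Howard [6]; see also [9] for early developments. For multichain models, convergence of the value minus its linear part is established by Schweitzer and Federgruen [17] in discrete time under aperiodicity, and by Lembersky [11] for exponential sojourn times.

We prove a renewal theorem for the optimality equation itself.

1. At every state, the optimal tail probability is either asymptotic to $c_iw^{d_i}e^{-\theta_iw}$, or smaller than every exponential allowed by the moment assumption (Theorem 4.1).
2. There is a rule which may be used above a large level, with a relative loss that tends to zero uniformly in the threshold (Theorem 4.2). It need not be the best threshold-independent rule (Example 6.1).
3. The optimal expected reward up to time $t$ is $g_it+b_i+o(1)$ whenever the sojourn times have second moments (Theorem 5.1).

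With one controller, we use only the nonlattice condition that classical renewal theory imposes on each threshold-independent policy. With two opposed controllers we use nonsingular distributions, and Example 6.2 shows that a stronger condition than nonlattice is necessary. We know of no earlier version of these theorems for general multichain semi-Markov models. We claim no priority for the ergodic one-controller case of Theorem 5.1.

The proof builds approximate solutions from Laurent expansions. This follows ideas of Veinott [19] and Kohlberg [10], and the polynomial curves of Eaves and Rothblum. A convex change of scale turns the approximate solutions into exact barriers. Oscillation is excluded at the states with $d_i=0$, using the Choquet–Deny theorem or the coupling of Mineka [12]. Translating the barriers then carries convergence to all other states.

The results apply to cost overruns, to lifetimes of maintained systems, and to ruin in Markov-modulated risk models. In contrast with [15], the state space is finite.

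## 2. Notations and Formulation

The model consists of the following.

(i) A finite state space $S$, containing a target set $B$.

(ii) A finite nonempty action set $A(i)$ for each $i\in S$.

(iii) Measures $Q^a_{ij}(dt)=P(X_{n+1}=j,\ Y_n\in dt\mid X_n=i,\ A_n=a)$ on $\mathbb R$, where $Y_n$ is the reward of the $n$-th sojourn. The process stops in $B$, so we put $Q^a_{ij}=0$ for $i\in B$.

(iv) A label, *maximizing* or *minimizing*, for each state. The symbol $\operatorname{opt}$ denotes the corresponding operation. If all labels agree we have a decision process, and otherwise a turn-based zero-sum game.

In the model of [15], $Q^a_{ij}$ is the image of the semi-Markov kernel under $t\mapsto\int_0^t r(i,a,s)\,ds$.

Let $V_n=Y_0+\dots+Y_{n-1}$, and let $V$ be the total reward. Policies may depend on the whole history. The *threshold problem* optimizes $P_i^\pi(V>w)$. When all states are maximizing, its value is $1-F^*(i,w)$. The *ruin problem* optimizes $P_i^\pi(\sup_{n\ge0}V_n>w)$, and there $B$ may be empty.

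A *rule* is a map $f$ with $f(i)\in A(i)$. It does not depend on the threshold. A *class* of $f$ is a strongly connected component, containing a cycle, of the graph $\{(i,j):Q^{f(i)}_{ij}\neq0\}$. Put
$$M^a_{ij}(s)=\int e^{st}Q^a_{ij}(dt),\qquad M^f(s)=\big(M^{f(i)}_{ij}(s)\big)_{i,j\in S}.$$

**Assumption 2.1.** There are $0\le s_0<\lambda\le\infty$ such that all $M^a_{ij}$ are finite on $[s_0,\lambda)$, and $M^f(s_0)$ has spectral radius less than one for every rule $f$.

For the threshold problem we take $s_0=0$. The spectral condition then says that $B$ is reached almost surely, as in [15]. For the ruin problem, it holds for small $s_0>0$ if the rewards are integrable with a finite positive exponential moment and every recurrent class has negative mean reward.

**Assumption 2.2.** One of the following holds.

(A) All labels agree. For every rule and every state $i$ in one of its classes, the reward accumulated up to the first return to $i$ is *nonlattice*: its possibly defective law is not concentrated on any set $c\mathbb Z$.

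(B) Every class $H$ of every rule $f$ contains states $i,j$ such that $Q^{f(i)}_{ij}$ has a nonzero absolutely continuous part.

Assumption 2.2 is not used before Section 4.

**Remark 2.1.** Shifted exponential and phase-type rewards are covered with $\lambda=\infty$. Indeed, an exponential variable $E$ can be generated in an auxiliary state with one action. That state pays $\min(E,E')$, where $E'$ is independent and uniform on $(0,1)$, and returns to itself if $E'<E$. The new distributions are bounded and absolutely continuous.

For measurable functions $v$ on $S\times\mathbb R$ define
$$L^av(i,w)=\sum_j\int v(j,w-t)\,Q^a_{ij}(dt),\qquad Uv(i,w)=\operatorname*{opt}_{a\in A(i)}L^av(i,w),$$
and $L^fv(i,w)=L^{f(i)}v(i,w)$. We call $u\ge0$ a *solution* if $e^{s_0w}u(i,w)$ is bounded, each $u(i,\cdot)$ is nonincreasing and not identically zero, and
$$u(i,w)=Uu(i,w)\quad\text{whenever }w\ge0\text{ or }u(i,w)=0.\tag{2.1}$$

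**Lemma 2.1** (cf. [19]). *There are a positive vector $\zeta$ and $\gamma\in(0,1)$ such that $\sum_jM^a_{ij}(s_0)\zeta_j\le\gamma\zeta_i$ for all $i,a$.*

*Proof.* Among the vectors $\zeta^f=(I-M^f(s_0))^{-1}\mathbf 1$, choose one, $\zeta=\zeta^f$, with the largest sum of coordinates. Suppose that $1+\sum_jM^a_{ij}(s_0)\zeta_j>\zeta_i$. Changing $f(i)$ to $a$ gives a rule $g$ for which
$$\zeta^g-\zeta=(I-M^g(s_0))^{-1}(\mathbf 1+M^g(s_0)\zeta-\zeta)$$
is nonnegative and nonzero. This is impossible. Hence $\sum_jM^a_{ij}(s_0)\zeta_j\le\zeta_i-1$ for all $i,a$. □

Replace $Q^a_{ij}(dt)$ by $\zeta_i^{-1}\zeta_je^{s_0t}Q^a_{ij}(dt)$, and $u$ by $\zeta_i^{-1}e^{s_0w}u$. This only shifts exponents and rescales constants. In Sections 3 and 4 we may therefore assume that $s_0=0$ and
$$\sum_jQ^a_{ij}(\mathbb R)\le\gamma,\qquad u\text{ is bounded},\qquad e^{-\beta w}u(i,w)\text{ is nonincreasing for some }\beta\ge0.\tag{2.2}$$

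The transformed model is a contracting dynamic program. By the standard theory [3], both problems have optimal policies, and their values are solutions in the above sense. From now on $u$ is a fixed solution.

**Lemma 2.2.** *Let $v,v'$ be bounded. Suppose that at each point either $v\le v'$, or both $v\le Uv$ and $Uv'\le v'$. Then $v\le v'$ everywhere.*

*Proof.* Since $Uv-Uv'\le\max_aL^a(v-v')$, we have $\sup(v-v')^+\le\gamma\sup(v-v')^+$. □

Results for $U$ also apply to $L^f$, which is the case of one action in each state.

## 3. Order of the Optimal Value

The first lemma shows that suitably decaying relative errors do not accumulate.

**Lemma 3.1.** *Let $0<\kappa\le1$. There are $\varepsilon_0,C_0>0$, depending only on $\gamma$ and $\kappa$, with the following property. Let $v,v'\ge0$ be bounded, let $b>0$ and $0<\varepsilon\le\varepsilon_0$, and suppose that on a set $D\subset S\times\mathbb R$ we have $v'=Uv'$ and*
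$$v\le b,\qquad |Uv-v|\le\varepsilon(v/b)^\kappa v.\tag{3.1}$$

*(i) If $v\le v'$ outside $D$, then $v\le(1+C_0\varepsilon)v'$ everywhere.*

*(ii) If $v'\le v$ outside $D$, then $v'\le(1+C_0\varepsilon)v$ everywhere.*

*Proof.* By homogeneity we may take $b=1$. Let $\psi(y)=y^{1+\kappa}$ on $[0,1/\gamma]$, continued linearly with slope $K=(1+\kappa)\gamma^{-\kappa}$. Put $\delta=2\varepsilon/(\gamma^{-\kappa}-1)$, and choose $\varepsilon_0$ so that $\delta K\le1/2$. Define
$$\Psi_\pm(y)=y\pm\delta\psi(y),\qquad\Phi_\pm(y)=y\pm\delta\gamma\psi(y/\gamma).$$
The functions $\Phi_\pm$ are increasing and 2-Lipschitz. On $[0,1]$ they satisfy $\Phi_\pm(y)=\Psi_\pm(y)\pm2\varepsilon y^{1+\kappa}$.

As $\psi$ is convex and $\psi(0)=0$, Jensen's inequality and (2.2) give $L^a\psi(v)\ge\gamma\psi(L^av/\gamma)$. Hence, on $D$,
$$U\Psi_+(v)\ge\Phi_+(Uv)\ge\Phi_+(v)-2\varepsilon v^{1+\kappa}=\Psi_+(v),$$
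and likewise $U\Psi_-(v)\le\Psi_-(v)$. Moreover,
$$(1-\delta K)v\le\Psi_-(v)\le v\le\Psi_+(v)\le(1+\delta K)v.$$
Lemma 2.2 gives $\Psi_+(v)\le(1+\delta K)v'$ in case (i), and $(1-\delta K)v'\le\Psi_-(v)$ in case (ii). □

We next define the exponents. For $0\le s<\lambda$ and $x\in[0,\infty]^S$, let
$$(T_sx)_i=\operatorname*{opt}_a\sum_jM^a_{ij}(s)x_j,$$
with $0\cdot\infty=0$. Let $x(s)$ be the increasing limit of the iterates of $x\mapsto\mathbf 1+T_sx$, started at $0$. It satisfies $x=\mathbf 1+T_sx$ and lies below every $x'\ge0$ with $x'\ge\mathbf 1+T_sx'$. Put
$$\theta_i=\sup\{s<\lambda:x_i(s)<\infty\},\qquad S^*=\{i:\theta_i<\lambda\}.$$
A bounded function on $\mathbb R$ is *negligible* if it is $O(e^{-sw})$ as $w\to\infty$ for every $s<\lambda$.

**Lemma 3.2.** *(i) We have $\theta_i>0$. The function $x_i$ is locally bounded on $[0,\theta_i)$ and infinite on $[\theta_i,\lambda)$. If $i\in S^*$, then $x_i(s)\to\infty$ as $s\uparrow\theta_i$.*

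*(ii) We have $u(i,w)\le\|u\|\min\{1,e^{-sw}x_i(s)\}$. In particular, $u(i,\cdot)$ is negligible for $i\notin S^*$.*

*(iii) If $i\in S^*$, then $u(i,\cdot)$ is bounded away from zero on every compact interval.*

*Proof.* (i) Suppose that $h\in(0,\infty]^S$ satisfies $T_sh\le\rho h$ for some $\rho\in(0,1)$. Then $Ch\ge\mathbf 1+T_s(Ch)$ for large $C$, so $x(s)\le Ch$.

The vector $h=x(s)$ satisfies such an inequality. By continuity of the $M^a_{ij}$, it still does so at nearby parameters, with a slightly larger $\rho$. By Hölder's inequality, $T_{\alpha s}(h^\alpha)\le\rho^\alpha h^\alpha$ for $0<\alpha<1$. Also $x_i(0)\le1/(1-\gamma)$. Thus $\{s:x_i(s)<\infty\}$ is a relatively open interval containing $0$, on which $x_i$ is locally bounded. Finally, $x_i$ is an increasing limit of continuous functions. It is therefore lower semicontinuous, which gives the last assertion.

(ii) The right side $v'$ satisfies $Uv'\le v'$ and equals $\|u\|$ for $w<0$. Apply Lemma 2.2.

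(iii) Let $w_i=\sup\{w:u(i,w)>0\}\in(-\infty,\infty]$. Fix $0<s<\lambda$ and put $h_i=e^{sw_i}$. If $L^au(i,w)=0$, then $w-t\ge w_j$ for $Q^a_{ij}$-almost all $t$ and all $j$. Hence $\sum_jM^a_{ij}(s)h_j\le\gamma e^{sw}$.

If $w_i<\infty$, then $Uu(i,w)=0$ for all $w>w_i$, by (2.1). Letting $w\downarrow w_i$ shows that $T_sh\le\gamma h$. So $w_i<\infty$ implies $\theta_i=\lambda$. Thus $u(i,\cdot)>0$ for $i\in S^*$, and the monotonicity in (2.2) finishes the proof. □

Let $A'(i)$ be the set of actions with $Q^a_{ij}=0$ whenever $\theta_j<\theta_i$. Since $x_i(s)$ is finite for $s$ just below $\theta_i$, this set is nonempty, and it equals $A(i)$ at a maximizing state. For $i\in S^*$ put
$$\Lambda^ap(i,w)=\sum_{j:\,\theta_j=\theta_i}\int p(j,w-t)\,e^{\theta_it}Q^a_{ij}(dt).$$
The measures here have exponential moments on both sides, so $\Lambda^a$ maps polynomials to polynomials.

A *profile* is a family of polynomials $p(i,\cdot)$, $i\in S^*$, with positive leading coefficients, such that
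$$p(i,w)=\operatorname*{opt}_{a\in A'(i)}\Lambda^ap(i,w)\quad\text{for all large }w.\tag{3.2}$$
A rule $f$ *attains* $p$ if, for every $i\in S^*$, the action $f(i)\in A'(i)$ gives the optimum in (3.2) for all large $w$. Such a rule exists, because polynomials are eventually ordered.

**Lemma 3.3.** *(i) There exists a profile. Denote its degrees by $d_i$.*

*(ii) Let a number $c_i>0$ be given for each $i\in S^*$ with $d_i=0$. Then there are polynomials $q(i,\cdot)$ of degrees $d_i$, with positive leading coefficients, which equal $c_i$ when $d_i=0$ and satisfy (3.2) when $d_i\ge1$.*

*Proof.* Each value $\theta<\lambda$ of the exponents is treated separately. Let $F=\{i:\theta_i\ge\theta\}$.

Let $\xi$ be meromorphic near $\theta$ and real on the real axis. Define $[\xi](w)$ as the coefficient of $(\theta-s)^{-1}$ in $e^{(\theta-s)w}\xi(s)$. This is a polynomial of degree one less than the order of the pole, and it is zero if there is no pole. If $\xi\ge0$ along a sequence increasing to $\theta$, then $[\xi](w)\ge0$ for large $w$. Comparing coefficients also gives
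$$\int[\xi](w-t)\,e^{\theta t}Q^a_{ij}(dt)=[M^a_{ij}\xi](w).\tag{3.3}$$

(i) For $s$ just below $\theta$, the vector $x(s)$ is finite exactly on $F$. Choose $s_n\uparrow\theta$ such that one rule $f$ gives the optimum in $T_{s_n}x(s_n)$ on $F$ for all $n$. This rule does not leave $F$, and $x(s_n)=\mathbf 1+M^f(s_n)x(s_n)$ on $F$. Thus the restriction $M^f_F(s_n)$ has spectral radius less than one. Consequently
$$\xi(s)=(I-M^f_F(s))^{-1}\mathbf 1$$
is meromorphic near $\theta$, and $\xi(s_n)=x(s_n)$ on $F$. By Lemma 3.2(i), $\xi_i$ has a pole exactly when $\theta_i=\theta$.

For such $i$ and for $a\in A'(i)$, consider $\xi_i-1-\sum_{j\in F}M^a_{ij}\xi_j$. At every $s_n$ it is nonnegative if $i$ is maximizing, and nonpositive if $i$ is minimizing. It vanishes for $a=f(i)$. By (3.3), the polynomials $p(i,\cdot)=[\xi_i]$ satisfy (3.2).

(ii) Let $J=\{i:\theta_i=\theta,\ d_i=0\}$. At $s=s_n$ consider the system
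$$x'_i=\frac{c_i}{\theta-s}\quad(i\in J),\qquad x'_i=1+(T_sx')_i\quad(i\in F\setminus J),\qquad x'_i=\infty\quad(i\notin F).$$
The poles of $\xi$ on $J$ are simple. So there is $K\ge1$, independent of $n$, such that the prescribed values on $J$ lie between $x_i(s_n)/K$ and $Kx_i(s_n)$. The vectors $x(s_n)/K$ and $Kx(s_n)$ are then a subsolution and a supersolution. Monotone iteration gives a solution between them.

Pass to a subsequence on which one rule gives the optimum. As in (i), these solutions are values of a meromorphic vector $\xi'$. The two bounds show that $\xi'_i$ has the same pole order as $\xi_i$. The argument of (i) shows that $q(i,\cdot)=[\xi'_i]$ has the required properties. □

We need profiles to be approximate solutions even after a long translation. Write $D_W=S^*\times[W,\infty)$ and $\tau^-=\max(-\tau,0)$.

**Lemma 3.4.** *Let $f$ attain a profile $p$. Fix $N\ge1$, a negligible function $\bar u$, and $w_1\ge1$ such that every $p(i,\cdot)$ is positive and nondecreasing on $[w_1,\infty)$. Let $-(1-1/N)W\le\tau\le(N-1)W$, and let $v$ satisfy*
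$$v(i,w)=p(i,w+\tau)e^{-\theta_iw}\quad\text{for }i\in S^*,\ w\ge w_1+\tau^-,\tag{3.4}$$
*with $0\le v(i,w)\le\bar u(w)$ at all remaining points. Then, for large $W$, (3.1) holds on $D_W$ for both $U$ and $L^f$, with $b=1$, a fixed $\kappa$, and $\varepsilon=\varepsilon(W)\to0$. These constants do not depend on $\tau$ or $v$.*

*Proof.* Let $(i,w)\in D_W$ and $\theta=\theta_i$, and let $d$ be the largest degree in $p$. Note that $|\tau|\le Nw$ and $w+\tau\ge w-\tau^-\ge w/N$. Choose $s\in(\theta,\lambda)$ below every exponent larger than $\theta$. For all real $w'$ we have
$$v(j,w')\le C(1+|\tau|)^de^{-sw'}\qquad(\theta_j>\theta),$$
$$\big|v(j,w')-p(j,w'+\tau)e^{-\theta w'}\big|\le C(1+|\tau|)^de^{-sw'}e^{(s-\theta)\tau^-}\qquad(\theta_j=\theta).$$
For the second bound, the difference vanishes unless $y=w'-\tau^-<w_1$, and on that range $(1+|y|)^d\le Ce^{-(s-\theta)y}$.

Integrating, we find $\eta>0$ such that, for $a\in A'(i)$,
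$$L^av(i,w)=e^{-\theta w}\{\Lambda^ap(i,w+\tau)+O(e^{-2\eta w})\}.$$
An action outside $A'(i)$ occurs only at a minimizing state. For large $W$ it has $L^av(i,w)\ge ce^{-\theta_jw}$ with some $c>0$ and $\theta_j<\theta$, so it is not optimal. Hence (3.2) gives
$$|Uv-v|+|L^fv-v|\le Ce^{-2\eta w}v\quad\text{on }D_W.$$
Fix $\Theta>\max(\eta,\max_{S^*}\theta_j)$. For large $W$ we have $e^{-\Theta w}\le v\le1$ on $D_W$. Take $\kappa=\eta/\Theta$ and $\varepsilon=Ce^{-\eta W}$. □

**Theorem 3.1.** *There is $C<\infty$ such that, for all $i\in S^*$ and $w\ge1$,*
$$C^{-1}w^{d_i}e^{-\theta_iw}\le u(i,w)\le Cw^{d_i}e^{-\theta_iw}.$$

*Proof.* Define $v$ by (3.4), with $\tau=0$ and the profile of Lemma 3.3(i). Put $v=u$ at the remaining points. Fix $W$ so large that Lemma 3.4 applies and $\varepsilon(W)\le\varepsilon_0$. By Lemma 3.2(iii), there is $K$ with $u/K\le v\le Ku$ outside $D_W$. Apply Lemma 3.1 with $v'=Ku$ and with $v'=u/K$. This proves the bounds for $w\ge w_1$, and Lemma 3.2(iii) extends them to $w\ge1$. □

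## 4. Limit of the Optimal Value and Turnpike Policy

We begin with two lemmas on probability kernels. Such a kernel $P=(P_{ij}(dt))$ acts on functions in the same way as $L^a$. We use the Choquet–Deny theorem [4, Section XI.9]: *if $G$ is a nonlattice probability distribution on $\mathbb R$, then every bounded continuous solution of $g(w)=\int g(w-t)G(dt)$ is constant.*

**Lemma 4.1.** *Let $P$ be an irreducible probability kernel on a finite set $H$, with invariant distribution $\alpha$, finite first absolute moments, and nonlattice first-return laws. Suppose that $\mu=\sum_{i,j}\alpha_i\int tP_{ij}(dt)\ne0$. Let $\chi$ be bounded and satisfy $\chi-P\chi\ge-e(w)$ for large $w$, where $e$ is integrable. Then there is a constant $c$ such that, for every $i\in H$ and $r>0$,*
$$\frac1r\int_w^{w+r}\chi(i,t)\,dt\to c\qquad(w\to\infty).$$

*Proof.* The function
$$I(w)=\sum_{i,j}\alpha_i\int P_{ij}(dt)\int_{w-t}^w\chi(j,y)\,dy$$
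is bounded. It is an indefinite integral of $\sum_i\alpha_i(\chi-P\chi)(i,w)$. By the one-sided bound, every $(\chi-P\chi)(i,\cdot)$ is therefore integrable near $+\infty$, and $I(w)$ converges.

Let $\bar\chi$ be a weak-* limit in $L^\infty$ of translates $\chi(\cdot,w_n+\cdot)$, with $w_n\to\infty$. Then $\bar\chi=P\bar\chi$ almost everywhere. Its convolution with any continuous function of compact support is a bounded continuous solution of the same equation. Stop the associated bounded martingale at the first return to $i$. The Choquet–Deny theorem shows that the $i$-th coordinate is constant, and irreducibility shows that these constants agree.

Thus $\bar\chi$ equals a constant $c$ almost everywhere. Since $I(w_n)$ is the pairing of the translate with a fixed $L^1$ function, $\lim I=c\mu$. So $c$ does not depend on the sequence, and the translates converge weak-* to $c$. □

**Lemma 4.2.** *Let $P^a_{ij}$ be probability kernels with finitely many states and actions. Suppose that every recurrent class of every rule contains a transition with a nonzero absolutely continuous part. Let $\phi\le\psi$ be bounded functions such that*
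$$\phi(i,w)-\psi(i,w')\le\max_a\{P^a\phi(i,w)-P^a\psi(i,w')\}\quad\text{for all }i,w,w'.$$
*Then $\phi(i,w)\le\psi(i,w')$ for all $i,w,w'$.*

*Proof.* Put $\omega_i(z)=\sup_w\{\phi(i,w+z)-\psi(i,w)\}$ and $\omega=\max_i\omega_i$. Then $\omega$ is bounded and $\omega(0)\le0$.

Let $g$ be the density of the absolutely continuous part of $P^a_{ij}$. Let $\nu$ have density $\frac12\min\{g(t),g(t+r)\}$, and denote its mass by $\nu^a_{ij}$. Translation is continuous in $L^1$, so for all sufficiently small $r$ we have $\nu^a_{ij}>0$ whenever $g\neq0$.

The measure $P^a_{ij}$ dominates the sum of $\nu$ and its translate by $r$. On this part, pair the increment $t$ in $\phi$ with $t+r$ in $\psi$, and conversely. On the rest, use equal increments. This gives
$$\omega_i(z)\le\max_a\sum_j\Big\{\big(P^a_{ij}(\mathbb R)-2\nu^a_{ij}\big)\omega_j(z)+\nu^a_{ij}\big(\omega(z+r)+\omega(z-r)\big)\Big\}.$$

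Suppose that $\omega(z+r)+\omega(z-r)<2\omega(z)$. Then a maximizing rule never leaves $\{i:\omega_i(z)=\omega(z)\}$, and has all $\nu^a_{ij}=0$ there. That set contains a recurrent class, contrary to the hypothesis.

Thus $k\mapsto\omega(kr)$ is bounded and convex on $\mathbb Z$, and hence constant. As $r$ is any small number, $\omega\equiv\omega(0)\le0$. □

**Lemma 4.3.** *Under Assumption 2.2, the limit $c_i=\lim_{w\to\infty}e^{\theta_iw}u(i,w)$ exists for every $i\in S^*$ with $d_i=0$. With these constants, the family $q$ of Lemma 3.3(ii) is a profile.*

*Proof.* Fix $\theta<\lambda$ such that $J=\{i:\theta_i=\theta,\ d_i=0\}$ is nonempty. For $i\in J$ put $y(i,w)=e^{\theta w}u(i,w)$. By Theorem 3.1, $y$ is bounded on $\mathbb R$ and bounded away from zero for $w\ge1$. Also, $e^{-(\beta+\theta)w}y(i,w)$ is nonincreasing.

Let $A''(i)$ be the set of actions leading only to $J$ and to states with exponent larger than $\theta$. Every other action has $e^{\theta w}L^au(i,w)\to\infty$. Such an action therefore occurs only at a minimizing state, and is eventually not optimal. Hence, for some $\eta\in(0,\theta]$ with $\theta+\eta<\lambda$,
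$$y(i,w)=\operatorname*{opt}_{a\in A''(i)}\Lambda^ay(i,w)+O(e^{-\eta w}).\tag{4.1}$$
For vectors $h$ on $J$, write $(m^ah)_i=\sum_{j\in J}M^a_{ij}(\theta)h_j$ and $(Th)_i=\operatorname{opt}_{a\in A''(i)}(m^ah)_i$.

*Step 1: tight actions.* Suppose that positive vectors $\ell\le h$ satisfy
$$T\ell\le\ell,\qquad h\le Th.\tag{4.2}$$
Let $R=\max_ih_i/\ell_i$, and let $E$ be the set where this maximum is attained. For $i\in E$, call $a\in A''(i)$ *tight* if $(m^ah)_i\ge h_i$ and $(m^a\ell)_i\le\ell_i$.

At a maximizing state, some action satisfies the first inequality and every action satisfies the second. At a minimizing state the roles are reversed. So tight actions exist. For a tight action,
$$h_i\le(m^ah)_i\le R(m^a\ell)_i\le R\ell_i=h_i.$$
Equality holds throughout. Thus the action does not lead to $J\setminus E$, and
$$P^a_{ij}(dt)=\ell_i^{-1}\ell_je^{\theta t}Q^a_{ij}(dt)$$
is a probability kernel on $E$.

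Every recurrent class of a rule of tight actions is a class of the original model. To see this, complete the rule by using actions in $A'(j)$ at states with exponent larger than $\theta$. These states then never lead back to $E$. So Assumption 2.2 applies to these classes, and the exponential factor affects neither condition in it.

*Step 2: case (A).* Let $\ell$ and $h$ be the lower and upper limits of $y$ at $+\infty$. Fatou's lemma and (4.1) give (4.2). Take a rule of tight actions, with kernel $P$, and a recurrent class $H\subset E$.

By (2.2), $\sum_j\int e^{-\theta t}(\ell_i/\ell_j)P_{ij}(dt)\le\gamma$. Take logarithms, apply Jensen's inequality, and average over the invariant distribution of $H$. This gives $\theta\mu\ge-\log\gamma>0$.

Let $\chi=y/\ell$ on $H$. Since all labels agree, (4.1) shows that Lemma 4.1 applies to $\chi$ or to $-\chi$. So the local averages of $y$ converge on $H$. By monotonicity of $e^{-(\beta+\theta)w}y$,
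$$e^{-(\beta+\theta)r}\,\frac1r\int_w^{w+r}y(i,t)\,dt\le y(i,w)\le e^{(\beta+\theta)r}\,\frac1r\int_{w-r}^wy(i,t)\,dt.$$
Hence $y$ itself converges on $H$. It follows that $R=1$, so $y$ converges on all of $J$.

*Step 3: case (B), a constant limit point.* By Helly's theorem there are $w_n\to\infty$ such that $y(\cdot,w_n+\cdot)$ converges pointwise to a function $\bar y$. It satisfies (4.1) on all of $\mathbb R$, without error term. Now let $\ell=\inf_w\bar y$ and $h=\sup_w\bar y$. These vectors are positive and satisfy (4.2).

Suppose that $R>1$. Choose $0<\delta<(R-1)/2$ so small that, at each $i\in E$, every nontight action satisfies $(m^ah)_i<(R-\delta)\ell_i$ if $i$ is maximizing, and $(m^a\ell)_i>(1+\delta)\ell_i$ if $i$ is minimizing.

Let $\chi=\bar y/\ell$ on $E$, and let $\tilde U$ be the optimum of $P^a$ over tight actions. Then $\chi\le\tilde U\chi$ wherever $\chi>R-\delta$, and $\chi\ge\tilde U\chi$ wherever $\chi<1+\delta$. Consequently the functions
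$$\phi=(\chi-R+\delta)^+,\qquad\psi=\min(\chi-1,\delta)$$
satisfy $\phi\le\tilde U\phi$, $\psi\ge\tilde U\psi$ and $\phi\le\psi$ everywhere. Lemma 4.2 gives $\delta=\sup_w\phi(i,w)\le\inf_w\psi(i,w)=0$, a contradiction. So $\bar y$ is a constant vector $c$, and $Tc=c$.

*Step 4: case (B), convergence.* By monotonicity, the convergence to $c$ in Step 3 is locally uniform. Fix $\delta\in(0,1)$ and $N>0$. Choose a large $n$ such that $w_n>N$ and $|y(i,w)/c_i-1|\le\delta$ on $J\times[w_n-N,w_n]$.

Put $v=c_ie^{-\theta w}$ on $J\times[w_n-N,\infty)$, and $v=u$ elsewhere. Outside $D=J\times[w_n,\infty)$ we have $(1-\delta)v\le u\le(1+\delta)v$. On $D$, the argument for (4.1) and the identity $Tc=c$ give
$$|Uv-v|\le Ce^{-\eta(w-w_n+N)}v,$$
with $C$ independent of $n$ and $N$. Thus (3.1) holds with $b=e^{-\theta w_n}\max_ic_i$, $\kappa=\eta/\theta$ and $\varepsilon=C'e^{-\eta N}$. Apply Lemma 3.1 with $v'=u/(1\mp\delta)$. Letting $N\to\infty$ and $\delta\to0$ shows that $y\to c$.

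In both cases the limit satisfies $Tc=c$. For $i\in J$, an action in $A'(i)\setminus A''(i)$ occurs only if $i$ is minimizing, and it has $\Lambda^aq(i,w)\to\infty$. Therefore $q$ satisfies (3.2) on $J$ as well. □

We can now prove the main theorem.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $u$ be any solution, for example the value of the threshold problem or of the ruin problem. If $i\notin S^*$, then $u(i,w)=O(e^{-sw})$ for every $s<\lambda$. If $i\in S^*$, then there is $c_i\in(0,\infty)$ such that*
$$u(i,w)\sim c_i\,w^{d_i}e^{-\theta_iw}\qquad(w\to\infty).$$

*Proof.* The first assertion is Lemma 3.2(ii). Let $q$ be the profile of Lemma 4.3, and put
$$\varrho(i,w)=e^{\theta_iw}u(i,w)/q(i,w).$$
We show that $\varrho\to1$.

Fix $\delta\in(0,1)$. Choose $w_1$ as in Lemma 3.4, and so large that $|\varrho(i,w)-1|\le\delta$ whenever $w\ge w_1$ and $d_i=0$. By Theorem 3.1 there is $K$ with $K^{-1}\le\varrho\le K$ on $S^*\times[w_1,\infty)$. Fix $N>K+1$.

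*Upper bound.* Define $v$ by (3.4), with the profile $q$ and $\tau=(N-1)W$. Put $v=u$ at the remaining points. If $d_i\ge1$, $w_1\le w\le W$ and $W$ is large, then
$$q(i,w+\tau)\ge q(i,(N-1)W)\ge Kq(i,W)\ge Kq(i,w).$$
If $d_i=0$, the translation has no effect. Hence $u\le(1+\delta)v$ outside $D_W$. Lemmas 3.4 and 3.1 give $u\le(1+\delta)(1+C_0\varepsilon(W))v$ everywhere. For fixed $W$ we have $q(i,w+\tau)/q(i,w)\to1$. Letting $w\to\infty$ and then $W\to\infty$ gives $\limsup\varrho\le1+\delta$.

*Lower bound.* Take $\tau=-(1-1/N)W$, and put $v=0$ at the remaining points. If $d_i\ge1$, $w_1+\tau^-\le w\le W$ and $W$ is large, then
$$q(i,w+\tau)\le q(i,W/N)\le K^{-1}q(i,(1-1/N)W)\le K^{-1}q(i,w).$$
Hence $(1-\delta)v\le u$ outside $D_W$. The same lemmas give $\liminf\varrho\ge1-\delta$.

Since $\delta$ is arbitrary, the theorem follows, with $c_i$ the leading coefficient of $q(i,\cdot)$. □

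The constants at the states with $d_i=0$ thus determine all the others, through the finite system in Lemma 3.3(ii).

We turn to policies. For a rule $f$ and a level $W\ge0$, let $\pi_W$ use $f$ until the remaining threshold $w-V_n$ first falls below $W$, and act optimally afterwards. For nonnegative rewards, $\pi_W$ can be taken to depend only on the current state and the remaining threshold. Let $u_W$ be its value, and let $u^f$ be the value of using $f$ forever.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2(A) hold, and let $u$ be the value of the threshold problem or of the ruin problem. There is one rule $f$ such that the following hold for every $i\in S^*$.*

*(i)* $\displaystyle\lim_{W\to\infty}\ \sup_{w\in\mathbb R}\left|\frac{u_W(i,w)}{u(i,w)}-1\right|=0.$

*(ii) The ratio $u^f(i,w)/u(i,w)$ is bounded away from $0$ and $\infty$ for $w\ge1$. Thus $w^{d_i}e^{-\theta_iw}$ is the best order among the finitely many threshold-independent policies.*

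*Proof.* On $S^*$, let $f$ attain the profile $q$ of Lemma 4.3. Outside $S^*$, let $f$ give the optimum in $T_{s_n}x(s_n)$ along a sequence $s_n\uparrow\lambda$, with every $s_n$ larger than all exponents of $S^*$.

The function $u_W$ is bounded. It equals $u$ for $w<W$, and satisfies $u_W=L^fu_W$ for $w\ge W$. The bound in Lemma 3.2(ii), with $s=s_n$, is a supersolution for $L^f$. By Lemma 2.2 it dominates $u_W$, and a constant multiple of it dominates $u^f$. Hence, outside $S^*$, one negligible function dominates $u^f$ and all the $u_W$.

(i) Fix $\delta\in(0,1)$. Choose $w_1$ as in Lemma 3.4, and so large that $|\varrho-1|\le\delta$ on $S^*\times[w_1,\infty)$. For $W>w_1$ define $v$ by (3.4), with the profile $q$ and $\tau=0$, and put $v=u_W$ at the remaining points. Outside $D_W$ we have $(1-\delta)v\le u_W\le(1+\delta)v$. For large $W$, Lemmas 3.4 and 3.1 applied to $L^f$ extend these inequalities to $D_W$, up to a factor $1+C_0\varepsilon(W)$. Since $u$ also lies between $(1-\delta)v$ and $(1+\delta)v$ on $D_W$, assertion (i) follows.

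(ii) Consider the model in which only $f$ is available. The proof of Lemma 3.2(ii) uses only boundedness and the equation for $w\ge0$, so it applies in this model to $u_W(\cdot,W+\cdot)$. By (i) and Theorem 3.1, each $i\in S^*$ therefore has exponent at most $\theta_i$ in this model. Lemma 3.2(iii) shows that $u^f(i,\cdot)$ is bounded away from zero on compact intervals. The proof of Theorem 3.1 now applies with $q$, $L^f$ and $u^f$. □

## 5. Optimal Expected Reward over a Long Horizon

In this section there is no target set, and Assumption 2.1 is dropped. The measures $Q^a_{ij}$ are now the semi-Markov kernel itself. They are carried by $(0,\infty)$, and their masses $p^a_{ij}$ satisfy $\sum_jp^a_{ij}=1$. Assumption 2.2 refers to the sojourn times.

Let $R^a(i,t)$ be the expected reward earned in the first $t$ time units of a sojourn, with $R^a(i,t)=0$ for $t\le0$. The optimal expected reward up to time $t$ is the locally bounded solution of
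$$v(i,t)=\operatorname*{opt}_a\{R^a(i,t)+L^av(i,t)\},\qquad v(i,t)=0\ \text{ for }t\le0.\tag{5.1}$$

**Assumption 5.1.** The sojourn times have finite second moments. Each $R^a(i,\cdot)$ is continuous, and $|R^a(i,t)-R^a(i,\infty)|$ is bounded by a nonincreasing integrable function on $[0,\infty)$.

For bounded reward rates, as in [15], the conditions on $R^a$ follow from the second moments.

**Lemma 5.1.** *There is a constant $C$ with the following property. Let $\Delta\ge0$ be locally bounded and vanish for $t<W$. Suppose that $\Delta\le e(t)+\max_aL^a\Delta$ for $t\ge W$, where $e\ge0$. Then*
$$\Delta\le C\sum_{k\ge0}\ \sup_{W+k\le t\le W+k+1}e(t).$$

*Proof.* There is $\sigma>0$ such that, under every action, the sojourn exceeds $\sigma$ with probability at least $1/2$. So, under every policy, the decision times $\tau_n$ tend to infinity, and their expected number in any unit interval is at most a constant $C$. Iterate the inequality along a measurable maximizing policy. This gives $\Delta(i,t)\le E\sum_ne(t-\tau_n)I_{\{t-\tau_n\ge W\}}$, and the bound follows. □

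**Theorem 5.1.** *Under Assumptions 2.2 and 5.1, there are constants $g_i,b_i$ such that*
$$v(i,t)-g_it\to b_i\qquad(t\to\infty)\quad\text{for every }i\in S.$$

*Proof.* When $p^a_{ij}>0$, let $t^a_{ij}>0$ be the mean of $Q^a_{ij}/p^a_{ij}$. For $s<0$, the contracting system
$$x_i=\operatorname*{opt}_a\Big\{-R^a(i,\infty)/s+\sum_jp^a_{ij}e^{st^a_{ij}}x_j\Big\}$$
has a solution, which is $O(s^{-2})$ as $s\uparrow0$. Take principal parts at $0$ as in Lemma 3.3(i). We obtain affine functions $q(i,t)=g_it+k_i$ such that the affine functions
$$c^a(i,t)=R^a(i,\infty)+L^aq(i,t)-q(i,t)$$
satisfy $\operatorname{opt}_ac^a(i,t)=0$ for large $t$.

Put $y=v-q$ for $t\ge0$, and $y=0$ for $t<0$. By (5.1),
$$y(i,t)=\operatorname*{opt}_a\{c^a(i,t)+L^ay(i,t)\}+O(e(t)),\tag{5.2}$$
where $e$ is nonincreasing and integrable. Indeed, the errors are $R^a(i,t)-R^a(i,\infty)$ and terms bounded by $C\int_{(t,\infty)}(1+s-t)Q^a_{ij}(ds)$.

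For large $t$ this gives $|y|\le Ce+\max_aL^a|y|$. After enlarging $e$ on a compact interval, Lemma 5.1 shows that $y$ is bounded. So, for large $t$, we may delete from (5.2) every action for which $c^a(i,\cdot)$ is not a constant $c^a_i$.

Next apply Lemma 5.1 to $|v(i,t+r)-v(i,t)|$, for $0<r\le1$, with $W=-1$ and error term $\max_{i,a}|R^a(i,t+r)-R^a(i,t)|$. The resulting bound tends to zero with $r$, by dominated convergence. Hence $y$ is uniformly continuous on $[0,\infty)$.

*Case (A).* By a change of sign, assume that all states are maximizing. Then $c^a_i\le0$. Let $\ell$ and $h$ be the lower and upper limits of $y$. By Fatou's lemma, there is a rule $f$ with
$$h\le c^f+p^fh,\qquad\ell\ge c^f+p^f\ell.$$
Thus $h-\ell\le p^f(h-\ell)$. The set where $h-\ell$ is largest therefore contains a recurrent class $H$ of $f$. Averaging the first inequality over the invariant distribution of $H$ gives $c^f=0$ on $H$. So $y-L^fy\ge-Ce$ on $H$ for large $t$. Lemma 4.1 and uniform continuity give $h=\ell$ on $H$, and hence everywhere.

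*Case (B).* Along some $t_n\to\infty$, the translates of $y$ converge locally uniformly to a bounded solution of $\bar y=\operatorname{opt}_a\{c^a+L^a\bar y\}$ on $\mathbb R$. Lemma 4.2, with $\phi=\psi=\bar y$, shows that $\bar y$ is a constant vector.

Given $\delta,N>0$, take $n$ so large that $|y-\bar y|\le\delta$ on $[t_n-N,t_n]$. Let $\bar G(t)=\max_{i,a}\sum_jQ^a_{ij}((t,\infty))$. By (5.2), the function
$$\Delta=(|y-\bar y|-\delta)^+I_{\{t\ge t_n\}}$$
satisfies the hypothesis of Lemma 5.1, with $W=t_n$ and error term $C\{e(t)+\bar G(t-t_n+N)\}$. Both $e$ and $\bar G$ are nonincreasing and integrable, so the resulting bound tends to zero as $N,n\to\infty$. Thus $y\to\bar y$. □

## 6. Numerical Examples

The first example shows that the rule of Theorem 4.2 cannot be found by comparing threshold-independent policies. Write $\mathcal E(\alpha,m)$ for the exponential distribution of rate $\alpha$, shifted by $m$.

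**Example 6.1.** There are four states besides the target, all maximizing.

- State 4 pays $\mathcal E(1,\log3)$ and leads to the target.
- State 3 offers a choice between $\mathcal E(2,0)$ and the constant $1$, and leads to the target.
- State 2 pays $\mathcal E(1,0)$ and leads to state 3.
- State 1 pays $\mathcal E(1,0)$. It leads to state 2 under $a_1$ and to state 4 under $a_2$.

Remark 2.1 puts this model within our assumptions, with $\lambda=\infty$. We have $u(3,w)=1$ for $w<1$, and $u(3,w)=e^{-2w}$ for $w\ge1$. Hence, for large $w$,
$$u(2,w)=(e+e^{-1})e^{-w}-e^{-2w},\qquad u(4,w)=3e^{-w}.$$
Since $e+e^{-1}=3.086\ldots$, it follows that
$$u(1,w)\sim(e+e^{-1})\,we^{-w},$$
and $a_1$ is the only optimal action for large $w$. A threshold-independent policy has constant $2$ or $e$ if it uses $a_1$, and constant $3$ if it uses $a_2$. The best such policy therefore uses the wrong action at every large threshold.

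The second example shows that Theorem 4.1 fails for games if one assumes only nonlattice return laws.

**Example 6.2.** Let $\varphi$ be even and 1-periodic, equal to $1$ on $[0,1/40]$, equal to $0$ on $[1/20,1/2]$, and linear in between. Choose irrational numbers $r_1\in(0.24,0.26)$ and $r_2\in(0,1/40)$. Put
$$y(w)=1+\varphi(w)+\varphi(w-r_1),\qquad y_k(w)=\max\{y(w-r_k),\,y(w+r_k)\}.$$
Modulo 1, the function $y_1-1$ consists of four disjoint bumps, centred at $-r_1,0,r_1,2r_1$. So $y_1\ge y$, with equality outside the first and last bumps. Also $y_2\ge y$, and $y_2=y=1$ on those two bumps. Therefore
$$y=\min(y_1,y_2).\tag{6.1}$$
The function $h(w)=\frac12e^{-40w}y(w)$ is nonincreasing, and $h(0)=1$.

Consider the following threshold game. State 0 is minimizing and chooses to move to state 1 or state 2, with reward zero. State $k\in\{1,2\}$ is maximizing and chooses a sign. It then returns to state 0 according to the kernel
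$$Q(dt)=\tfrac12e^{-40t}(\delta_1+\delta_{1\pm r_k})(dt),$$
where $\delta_t$ is the unit mass at $t$. With the remaining probability it enters the target, with a nonnegative reward whose defective tail is
$$z(w)=\int(h(w-t)-1)^+Q(dt),\qquad w\ge0.$$
This is a valid choice, because $z$ is continuous, nonincreasing and eventually zero, and $z(0)+Q(\mathbb R)=\int h(-t)Q(dt)\le1$.

For $w\ge0$,
$$z(w)+\int\min\{1,h(w-t)\}\,Q(dt)=\tfrac14e^{-40w}\{y(w)+y(w\mp r_k)\}.$$
By (6.1) and Lemma 2.2, the value is $u(0,w)=\min\{1,h(w)\}$. All rewards are bounded. Under every rule, the return law has support $\{1,1\pm r_k\}$ and is nonlattice. Nevertheless, $e^{40w}u(0,w)$ oscillates forever between $1/2$ and $1$.
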